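\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[parfill]{parskip}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{conj}{Conjecture}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\tA}{\mathcal{A}}
\newcommand{\tC}{\mathcal{C}}
\newcommand{\tE}{\mathcal{E}}
\newcommand{\tG}{\mathcal{G}}
\newcommand{\tT}{\mathcal{T}}
\newcommand{\tU}{\mathcal{U}}
\newcommand{\tV}{\mathcal{V}}
\newcommand{\tW}{\mathcal{W}}
\newcommand{\tX}{\mathcal{X}}
\newcommand{\tY}{\mathcal{Y}}
\newcommand{\tZ}{\mathcal{Z}}
\newcommand{\model}{\mathcal{P}(\bm d,\bm s,M)}
\newcommand{\Fn}[1]{\lVert #1\rVert_F}
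\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\smin}{\underline{s}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}

\title{Exact minimax risk and sharp computational rates\\ in high rank tensor estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tensor whose entries are an analytic function of unobserved latent vectors can have full rank and still be denoised accurately. For order $m$ and dimension $d$, Lee and Wang (2023) placed the minimax squared error between $d$ and $d$ times a power of $\log d$, and left the logarithmic factor open. We show that neither bound is tight. The minimax risk is
\[
(2+o(1))\,(s_1+\cdots+s_m)\,d\log\log d,
\]
where $s_k$ is the latent dimension of mode $k$. The result extends to unequal dimensions. The same rate is attained under heteroskedastic sub-Gaussian noise, which answers a question of Xu (2018) on analytic graphons in the dense regime. We also give a polynomial-time estimator with risk $O(d^{m/2}(\log d)^{\min_k s_k})$. Under a Gaussian planted clique conjecture, this rate is optimal in polynomial time, logarithm included, and a statistical-computational gap is already present for matrices.
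\end{abstract}

\section{Introduction}

Multiway arrays record interactions among users, items and contexts, or among the vertices of a hypergraph. A natural model gives each index a few hidden features and lets each entry depend smoothly on the features of its indices. The resulting signal need not have low rank, because the dependence can be nonlinear.

\citet{lw} formalized this idea as the \emph{latent variable tensor model}, in which an unknown analytic function is evaluated at unknown latent vectors. They proved that such tensors are close to tensors of polylogarithmic rank, and used this to find the polynomial order of the statistical and computational rates. They conjectured that their lower bounds could be raised by logarithmic factors. These factors measure the entire statistical price of nonlinearity, since the polynomial order is already that of rank-one tensors. We determine this price.

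\subsection{Our contributions}

Table~\ref{tab} compares our bounds with the best earlier ones known to us.

\begin{table}[h]
\centering
\caption{Squared Frobenius error for order-$m$ tensors of dimension $(d,\ldots,d)$. Here $\smin$, $\bar s$ and $S$ are the minimum, maximum and sum of the latent dimensions. $^*$Both bounds are conditional. Ours uses Conjecture~\ref{conj:gauss}, which asserts hardness at a finer scale than the conjecture used by Lee and Wang.}\label{tab}
\medskip
\begin{tabular}{l|cc}
 & \citet{lw} & This paper\\ \hline
Statistical upper bound & $d\log^{\bar s}d$ & $(2+o(1))Sd\log\log d$\\
Statistical lower bound & $d$ & $(2-o(1))Sd\log\log d$\\
Polynomial-time upper bound & $d^{m/2}\log^{\bar s}d+d\log^{2\bar s}d$ & $d^{m/2}\log^{\smin}d$\\
Polynomial-time lower bound$^*$ & $d^{m/2-\epsilon}$ & $d^{m/2}\log^{\smin}d$
\end{tabular}
\end{table}

First, we find the minimax risk with its leading constant (Theorem~\ref{thm:main}). This is our main result. It is unconditional and adds no assumption to the model. Each latent coordinate costs $2\log\log d$. The latent dimensions thus enter as a multiplicative factor, whereas they were an exponent in the earlier upper bound.

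Second, we show that least squares over polynomial latent functions attains the rate $d\log\log d$ for all independent sub-Gaussian noise (Theorem~\ref{thm:pls}). This covers binary tensors and networks.

Third, we identify the logarithmic factor in the computational rate, conditionally on a hardness conjecture (Theorems~\ref{thm:complower} and~\ref{thm:compupper}). It is governed by the smallest latent dimension. For matrices with $\smin\ge2$, the usual planted clique conjecture suffices to separate the computational rate from the statistical one.

\subsection{Related work}

\paragraph*{Analytic latent variable models} Logarithmic approximate rank was established for matrices by \citet{xu} and \citet{ut}, and for tensors by \citet{lw}. For dense analytic graphons with $s$-dimensional latent vectors, \citet{xu} showed that singular value thresholding has mean square error $O(d^{-1}\log^s d)$. Xu asked whether $d^{-1}\log d$, or its sparse analogue, is the minimax rate for analytic graphons. Remark~\ref{rmk:graphon} gives a negative answer for dense graphs.

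\paragraph*{Graphons of finite smoothness} For H\"older graphons with scalar latent variables, the minimax mean square error is of order $d^{-1}\log d$ at every fixed smoothness $\alpha\ge1$ \citep{glz}. The logarithm is the cost of not knowing the latent positions. No finite amount of extra smoothness reduces it, but we show that analyticity does. Our lower bound follows \citet{glz} in using block models whose rows form a code.

\paragraph*{Entropy and aggregation} \citet{zk} bound the covering numbers of polynomial images. Their bound contains the logarithm of the ambient dimension, which would give $d\log d$ here. We instead combine the sign pattern bound of \citet{warren} with a random separation argument in the style of \citet{dudley}. To reach the constant $2$, we use a Gaussian form of the progressive mixture rule \citep{yb,catoni}. Its analysis is the known identity between relative entropy and mean square error \citep{gsv,glx,verdu}.

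\paragraph*{Computational limits} Hypergraphic planted clique is a standard source of hardness for tensor problems \citep{zx,bb,lz}. Low-degree lower bounds are available for graphon estimation \citep{lg} and for planted hypergraphs and tensor PCA \citep{fs}. Our reduction borrows Gaussianization from \citet{mw} and \citet{bbh}. It spreads the signal by orthogonal transformations, as in \citet{bbh} and \citet{bb}. The logarithmic gain comes from hiding one instance among many simulated ones inside a single analytic tensor.

\subsection{Notation and organization}

We write $[d]=\{1,\ldots,d\}$ and use natural logarithms. The Frobenius, entrywise maximum and spectral norms are $\Fn{\cdot}$, $\|\cdot\|_\infty$ and $\|\cdot\|_{\rm sp}$. Multiplication and unfolding along mode $k$ are $\times_k$ and $\mathrm{Unfold}_k$. The matrix $\mathrm{SVD}_r(\bm A)$ holds the $r$ leading left singular vectors of $\bm A$. A standard Gaussian tensor has i.i.d.\ $N(0,1)$ entries.

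For dimensions $\bm d=(d_1,\ldots,d_m)$ and $\bm s=(s_1,\ldots,s_m)$, put $\bar d=\max_kd_k$, $d_*=\prod_kd_k$, $\bar s=\max_ks_k$, $\smin=\min_ks_k$, $S=\sum_ks_k$, and
\[
p=\sum_{k=1}^m s_kd_k,\qquad n=d_*/\bar d,\qquad \ell=\log\log n .
\]
Thus $p$ counts the latent coordinates and $n$ is the size of the smallest slice. We often use
\begin{equation}\label{eq:pn}
p\ge\bar d\ge n^{1/(m-1)}.
\end{equation}
Positive constants $c,C$, implied constants, and the meaning of ``large $n$'' depend only on $(m,\bm s,M)$ unless stated otherwise.

Section~\ref{sec:model} describes the model. Sections~\ref{sec:stat} and~\ref{sec:comp} give the statistical and computational results, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:disc} lists what remains open. General lemmas are proved in the Appendix.

\section{The latent variable tensor model}\label{sec:model}

\subsection{Model formulation}

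Fix $m\ge2$, positive integers $s_1,\ldots,s_m$, and $M>0$. We observe
\[
\tY=\Theta+\tE\in\R^{d_1\times\cdots\times d_m},
\]
where $\tE$ is standard Gaussian unless stated otherwise. Following \citet{lw}, let $\model$ consist of the tensors
\begin{equation}\label{eq:lvm}
\Theta(i_1,\ldots,i_m)=f(\bm a^{(1)}_{i_1},\ldots,\bm a^{(m)}_{i_m}),\qquad \bm a^{(k)}_{i_k}\in[-1,1]^{s_k},
\end{equation}
where
\begin{equation}\label{eq:analytic}
\sup_{\bm x\in[-1,1]^S}|\partial^{\bm\alpha}f(\bm x)|\le M^{|\bm\alpha|}\bm\alpha!\qquad\text{for all }\bm\alpha\in\{0,1,\ldots\}^S.
\end{equation}
In particular $|f|\le1$. Both $f$ and the latent vectors are unknown. The maximal risk of an estimator is
\[
\mathrm{Risk}(\hat\Theta)=\sup_{\Theta\in\model}\E\Fn{\hat\Theta-\Theta}^2 .
\]
Dividing by $d_*$ gives the mean square error.

Lee and Wang's notation groups the derivatives by mode. This replaces $\bm\alpha!$ by a number between $\bm\alpha!$ and $\bar s^{|\bm\alpha|}\bm\alpha!$, so the resulting class lies between $\model$ and $\mathcal P(\bm d,\bm s,\bar sM)$. Our results hold for every $M$, and hence under either convention.

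\subsection{Latent variable tensors lie between block and polynomial tensors}

Let $\tV_L$ be the set of tensors \eqref{eq:lvm} in which $f$ is a polynomial of degree at most $L$ in each of its $S$ variables, with $|f|\le2$ on $[-1,1]^S$. This set is compact and does not depend on $M$. Its members have mode-$k$ rank at most $(L+1)^{s_k}$.

A \emph{block tensor} with at most $K_k$ blocks on mode $k$ has entries $\tC(z_1(i_1),\ldots,z_m(i_m))$, for a core tensor $\tC$ and label maps $z_k\colon[d_k]\to[K_k]$.

\begin{prop}[Two-sided comparison]\label{prop:sandwich}
There are constants $c_0,C_0,L_0>0$ such that the following hold for all $\bm d$ and all integers $L\ge L_0$.
\begin{enumerate}
\item[(i)] Each $\Theta\in\model$ satisfies $\|\Theta-\tX\|_\infty\le e^{-c_0L}$ for some $\tX\in\tV_L$.
\item[(ii)] The class $\model$ contains every block tensor with at most $(L+1)^{s_k}$ blocks on each mode $k$ and with entries bounded in absolute value by $e^{-C_0L}$.
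\end{enumerate}
\end{prop}

Part (i) is classical approximation theory. It replaces the piecewise polynomials of \citet{lw} by a single polynomial. Part (ii) says that, at sufficiently small polynomial amplitudes $n^{-c}$, the model contains arbitrary block tensors with about $\log^{s_k}n$ blocks on mode $k$. A label then has entropy about $s_k\log\log n$, which explains the form of the minimax risk.

\section{Exact minimax risk via localized mixture estimation}\label{sec:stat}

We begin with the \emph{polynomial least-square estimator}
\begin{equation}\label{eq:pls}
\hat\Theta^{\rm PLS}\in\argmin_{\tX\in\tV_L}\Fn{\tY-\tX},\qquad L=\lceil \ell\log n\rceil .
\end{equation}

\begin{thm}[Upper bound under sub-Gaussian noise]\label{thm:pls}
Suppose that the entries of $\tE$ are independent, and that each entry $\xi$ satisfies $\E e^{u\xi}\le e^{\sigma^2u^2/2}$ for all $u\in\R$. For large $n$, every $\Theta\in\model$ and every $t\ge0$,
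\[
\Fn{\hat\Theta^{\rm PLS}-\Theta}^2\le C\{\sigma^2(p\ell+t)+p\}
\]
with probability at least $1-2e^{-t}$. The same holds if only a fixed set of entries is observed, and both the fit and the loss are restricted to that set.
\end{thm}

To obtain the best constant, we use \eqref{eq:pls} only to locate the signal, and then aggregate nearby candidates. Given candidates $\tX_1,\ldots,\tX_K$ and a variance $\sigma^2$, define probability weights
\[
w_j(t,\tZ)\propto\exp\left\{\sigma^{-2}\left(\ip{\tX_j}{\tZ}-t\Fn{\tX_j}^2/2\right)\right\}.
\]
With $\tG$ standard Gaussian, the progressive mixture is
\begin{equation}\label{eq:mix}
\mathrm{Mix}(\tY)=\int_0^1\E_{\tG}\sum_{j=1}^K w_j\left(t,\ t\tY+\sigma\sqrt{t(1-t)}\,\tG\right)\tX_j\,dt .
\end{equation}
Algorithm~\ref{alg:lme} defines the \emph{localized mixture estimator}. Its first step is the sample splitting device of \citet{nem}. The estimator does not use $M$, and we do not claim that it runs in polynomial time.

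\begin{algorithm}[h]
\caption{Localized mixture estimation}\label{alg:lme}
\begin{algorithmic}[1]
\Require $\tY$, and a fixed maximal $\sqrt p$-separated subset $\mathcal N$ of $\tV_L$, with $L$ as in \eqref{eq:pls}.
\State Draw a standard Gaussian $\tW$. Set $\tY'=\tY+\sqrt\ell\,\tW$ and $\tY''=\tY-\tW/\sqrt\ell$.
\State Compute the estimator \eqref{eq:pls} from $\tY'$ and call it $\tilde\Theta$.
\State Take as candidates the points of $\mathcal N$ within Frobenius distance $\ell^2\sqrt p$ of $\tilde\Theta$.
\Ensure $\hat\Theta^{\rm LME}=\mathrm{Mix}(\tY'')$, computed with $\sigma^2=1+1/\ell$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Exact minimax risk]\label{thm:main}
For all $\bm d$ with $n=d_*/\bar d$ large,
\begin{equation}\label{eq:main}
2p\ell-Cp\sqrt{\ell\log\ell}\ \le\ \inf_{\hat\Theta}\mathrm{Risk}(\hat\Theta)\ \le\ \mathrm{Risk}(\hat\Theta^{\rm LME})\ \le\ 2p\ell+Cp\log\ell .
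\end{equation}
Consequently, as $d_*/\bar d\to\infty$,
\[
\inf_{\hat\Theta}\sup_{\Theta\in\model}\E\Fn{\hat\Theta-\Theta}^2=(2+o(1))\Big(\sum_{k=1}^ms_kd_k\Big)\log\log\frac{d_*}{\bar d}.
\]
The lower bound also holds in probability: for every fixed $\epsilon>0$,
\begin{equation}\label{eq:prob}
\inf_{\hat\Theta}\sup_{\Theta\in\model}\Pb\left(\Fn{\hat\Theta-\Theta}^2\ge(2-\epsilon)p\ell\right)\to1 .
\end{equation}
\end{thm}

The theorem requires no balance among the dimensions, and its leading term is free of $M$. It improves both the upper bound $\bar d\log^{\bar s}n$ and the lower bound $\bar d$ of \citet[Theorems 2 and 3]{lw}.

\begin{rmk}[Rank-constrained least squares is suboptimal]
The earlier upper bound cannot be improved by analyzing the same estimator more carefully. Take equal dimensions and $\Theta=0$. The least-square fit of Tucker rank at most $(r,\ldots,r)$ is a projection onto a cone, so $\Fn{\hat\Theta}^2=\Fn{\tE}^2-\Fn{\tE-\hat\Theta}^2$. One feasible fit copies the $r$ fibers $\tE(\cdot,j,1,\ldots,1)$, $j\in[r]$, and vanishes elsewhere. Hence the risk is at least $rd$. This is of order $d\log^{\bar s}d$ at the rank chosen by \citet{lw}.
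\end{rmk}

\begin{rmk}[Analytic graphons]\label{rmk:graphon}
Suppose that the edges $i<j$ of a graph on $d$ vertices appear independently with probabilities $f(\bm a_i,\bm a_j)$, where $f$ satisfies \eqref{eq:analytic}. Theorem~\ref{thm:pls}, restricted to these entries, gives mean square error $O(d^{-1}\log\log d)$ for every fixed latent dimension. The bound is uniform in the latent positions, so they may be random. Thus the rate $d^{-1}\log d$ in the question of \citet{xu} is not minimax for dense graphs. Xu assumes analyticity in one argument, uniformly in the other. For symmetric $f$ this suffices, because the proof of Proposition~\ref{prop:sandwich}(i) uses only unmixed derivatives.
\end{rmk}

\section{Sharp computational rate via sequential spectral estimation}\label{sec:comp}

In this section $d_1=\cdots=d_m=d$. Algorithms may be randomized. We use the customary idealized model with exact real arithmetic, elementary functions, Gaussian sampling and singular value decompositions.

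\subsection{Planted clique detection}

Attach an independent weight to each $m$-element subset of $[d]$. Under $H_0$, all weights have law $F_0$. Under $H_1$, a uniformly random set of $\tau$ vertices, called the clique, is chosen, and its $m$-element subsets have law $F_1$ instead. A test is given $d$, $\tau$ and the weights. Its error $\mathrm{Err}$ is the sum of its Type I and Type II error probabilities.

\begin{conj}[Hypergraphic planted clique]\label{conj:hpc}
Let $F_0=\mathrm{Bernoulli}(1/2)$ and let $F_1$ be the point mass at $1$. For every sequence $\tau=o(\sqrt d)$, every polynomial-time test has $\liminf_{d\to\infty}\mathrm{Err}\ge1/2$.
\end{conj}

\begin{conj}[Gaussian planted clique]\label{conj:gauss}
The same conclusion holds for $F_0=N(0,1)$ and $F_1=N(1,1)$.
\end{conj}

For $m=2$, Conjecture~\ref{conj:hpc} is the usual planted clique conjecture; see \citet{km} for recent algorithms at the scale $\sqrt d$. The problem in Conjecture~\ref{conj:gauss} is the order-$m$ version of the Gaussian hidden clique problem studied by \citet{mrz}. \citet{lw} assume hardness only for $\tau\le d^{1/2-\epsilon}$. We need the full range $\tau=o(\sqrt d)$ to resolve logarithms.

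\subsection{Computational lower bound}

\begin{thm}[Computational lower bound]\label{thm:complower}
Let $\hat\Theta$ be any polynomial-time estimator. Under Conjecture~\ref{conj:gauss},
\[
\liminf_{d\to\infty}\frac{\mathrm{Risk}(\hat\Theta)}{d^{m/2}\log^{\smin}d}>0 .
\]
Under Conjecture~\ref{conj:hpc}, the same holds with $\log^{\smin-1}d$ in place of $\log^{\smin}d$.
\end{thm}

The value of the limit inferior may depend on the estimator. The reduction places the given instance among about $\log^{\smin}d$ exchangeable rank-one signals. The estimator cannot tell which of them matters, so only a small share of its error falls on that one.

\subsection{Computational upper bound}

Algorithm~\ref{alg:sse} is the sequentially truncated higher-order SVD \citep{vvm}, run on independent copies of the data. It is also related to the recursive unfolding of \citet{rm}. Only the first projection faces an unfolding of full size, so we start with the mode of smallest latent dimension.

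\begin{algorithm}[h]
\caption{Sequential spectral estimation}\label{alg:sse}
\begin{algorithmic}[1]
\Require $\tY$, with modes ordered so that $s_1=\smin$, and ranks $r_1,\ldots,r_{m-1}$.
\State Draw independent standard Gaussian $\tW_1,\ldots,\tW_m$, with average $\bar\tW$.
\State Set $\tY_k=\tY+\sqrt m(\tW_k-\bar\tW)$ for $k\in[m]$.
\For{$k=1,\ldots,m-1$}
\State $\bm U_k=\mathrm{SVD}_{r_k}\big(\mathrm{Unfold}_k(\tY_k\times_1\bm U_1^T\cdots\times_{k-1}\bm U_{k-1}^T)\big)$.
\EndFor
\Ensure $\hat\Theta^{\rm SSE}=\tY_m\times_1\bm U_1\bm U_1^T\cdots\times_{m-1}\bm U_{m-1}\bm U_{m-1}^T$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Computational upper bound]\label{thm:compupper}
Let $r_k=(L+1)^{s_k}$ with $L=\lceil m\log d/(2c_0)\rceil$. For large $d$,
\[
\mathrm{Risk}(\hat\Theta^{\rm SSE})\le Cd^{m/2}\log^{\smin}d .
\]
\end{thm}

This improves \citet[Theorem 5]{lw} when $m=2$ or $\smin<\bar s$. In the remaining case the rates agree, and Theorem~\ref{thm:complower} shows under Conjecture~\ref{conj:gauss} that their logarithmic factor is necessary.

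\begin{rmk}[A gap for matrices]
On the polynomial scale, the statistical and computational rates coincide for $m=2$ \citep{lw}. On the logarithmic scale they separate. The minimax rate is $d\log\log d$, while the polynomial-time rate is $d\log^{\smin}d$ under Conjecture~\ref{conj:gauss}. When $\smin\ge2$, Conjecture~\ref{conj:hpc} already implies an unbounded ratio.
\end{rmk}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:sandwich}}

\begin{proof}
\textbf{Part (i).} Let $I_L$ denote interpolation at the $L+1$ Chebyshev points of $[-1,1]$. We use two facts from \citet[Theorems 8.2 and 15.2]{tref}. The operator norm of $I_L$ for the supremum norm is at most $1+\frac2\pi\log(L+1)\le L+1$. If $g$ is holomorphic and bounded by $A$ on the ellipse $\{(w+w^{-1})/2:1\le|w|<\rho\}$, then $\|g-I_Lg\|_\infty\le4A\rho^{-L}/(\rho-1)$.

Fix all variables of $f$ but one. The resulting function satisfies $|g^{(j)}|\le M^jj!$. Its Taylor series therefore extend it holomorphically to the complex $1/(2M)$-neighborhood of $[-1,1]$, where $|g|\le2$. This neighborhood contains the ellipse with $\rho=1+1/(2M)$.

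Let $I^{(j)}$ apply $I_L$ to variable $j$, and put $q=I^{(1)}\cdots I^{(S)}f$. Then
\[
\|f-q\|_\infty\le\sum_{j=1}^S\|I^{(1)}\cdots I^{(j-1)}(f-I^{(j)}f)\|_\infty\le16MS(L+1)^{S-1}\rho^{-L}.
\]
For large $L$ this is at most $e^{-c_0L}$, where $c_0=\frac12\log\rho$. In particular $|q|\le2$. Evaluating $q$ at the latent vectors of $\Theta$ gives $\tX$.

\textbf{Part (ii).} Let $\psi_0,\ldots,\psi_L$ be the Lagrange polynomials of the grid $\{-1+2j/L:0\le j\le L\}$. For complex $|z|\le1+1/M$,
\[
\sum_{j=0}^L|\psi_j(z)|\le\sum_{j=0}^L\frac{(2+1/M)^L}{(2/L)^L\,j!\,(L-j)!}=\frac{(2+1/M)^LL^L}{L!}\le\{e(2+1/M)\}^L .
\]
Set $C_0=S\log\{e(2+1/M)\}$. Assign the blocks of mode $k$ to distinct points of the $s_k$-fold product grid, and use these points as latent vectors. Let $f$ be the product Lagrange interpolant of the block values, with value zero at unused grid points. Then \eqref{eq:lvm} holds, and $|f|\le1$ on the complex polydisc of radius $1+1/M$. Cauchy's inequalities on polydiscs of radius $1/M$ centered in $[-1,1]^S$ give \eqref{eq:analytic}.
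\end{proof}

\subsection{Proof of Theorem~\ref{thm:pls}}

\begin{proof}
The entries of a tensor in $\tV_L$ are polynomials in the $p$ latent coordinates and the $(L+1)^S$ coefficients of $f$. Thus $\tV_L$ lies in the image of a polynomial map with $J=p+(L+1)^S$ variables and degree at most $D=SL+1$. By \eqref{eq:pn}, for large $n$,
\begin{equation}\label{eq:JD}
J\le(1+1/\ell)p,\qquad \log(D+1)\le\ell+C\log\ell .
\end{equation}
Proposition~\ref{prop:sandwich}(i) gives $\tX_0\in\tV_L$ with
\begin{equation}\label{eq:bias}
\Fn{\Theta-\tX_0}^2\le\bar d\,n^{1-2c_0\ell}\le p .
\end{equation}

Let $T$ be the intersection of the Frobenius unit ball with $\{u(\tX-\tX_0):u\in\R,\ \tX\in\tV_L\}$. It contains $0$ and lies in the image of a polynomial map with $J+1$ variables and degree at most $D+1$. A maximal separated set is a net, so Lemma~\ref{lem:pack} bounds the covering numbers of $T$ by
\[
\log N(T,\varepsilon)\le2(J+1)\log\{160(D+1)/\varepsilon\},\qquad0<\varepsilon\le1 .
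\]
The process $\ip{\tE}{\tU}$ has sub-Gaussian increments with constant $C\sigma$. The tail form of Dudley's inequality \citep[Theorem 8.1.6]{ver} gives, with probability at least $1-2e^{-t}$,
\[
\sup_{\tU\in T}\ip{\tE}{\tU}\le C\sigma\Big(\int_0^1\sqrt{\log N(T,\varepsilon)}\,d\varepsilon+\sqrt t\Big)\le C\sigma(\sqrt{p\ell}+\sqrt t).
\]
Put $\Delta=\hat\Theta^{\rm PLS}-\tX_0$. Optimality in \eqref{eq:pls} implies $\Fn\Delta^2\le2\ip{\Delta}{\tE+\Theta-\tX_0}$. Therefore
\[
\Fn\Delta\le2\sup_{\tU\in T}\ip{\tE}{\tU}+2\sqrt p .
\]
Together with \eqref{eq:bias}, this proves the bound. Deleting coordinates of a polynomial map leaves a polynomial map, so the argument applies to any fixed set of entries.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of the upper bound]
The tensors $\tY'$ and $\tY''$ are jointly Gaussian and uncorrelated, hence independent. Both have mean $\Theta$, and their entrywise variances are $1+\ell$ and $1+1/\ell$. Put $R=\ell^2\sqrt p$ and $\zeta=\Fn{\tilde\Theta-\Theta}$. Integrating the tail bound of Theorem~\ref{thm:pls} gives $\E\zeta^4\le Cp^2\ell^4$.

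Every point of $\tV_L$ is within $\sqrt p$ of $\mathcal N$, so there is at least one candidate. The candidates are $\sqrt p$-separated and lie in a ball of radius $R$. Apply Lemma~\ref{lem:pack} with $\Gamma=160D\ell^2$. By \eqref{eq:JD}, their number $K$ always satisfies
\[
\log K\le J\{\log\Gamma+\log(2\log\Gamma)\}\le p\ell+Cp\log\ell .
\]

By \eqref{eq:bias}, some point of $\mathcal N$ is within $2\sqrt p$ of $\Theta$. For large $n$, it is a candidate whenever $\zeta\le R/2$. On this event, Lemma~\ref{lem:mix} gives
\[
\E\big(\Fn{\hat\Theta^{\rm LME}-\Theta}^2\mid\tY'\big)\le4p+2(1+1/\ell)\log K\le2p\ell+Cp\log\ell .
\]
The estimator is a convex combination of the candidates. If $\zeta>R/2$, its distance from $\Theta$ is therefore at most $R+\zeta\le3\zeta$. This event contributes at most
\[
9\,\E\big(\zeta^2\mathbf 1\{\zeta>R/2\}\big)\le36\,\E\zeta^4/R^2\le Cp
\]
to the risk.
\end{proof}

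\begin{proof}[Proof of the lower bound]
We construct a prior under which almost every index, in all modes simultaneously, poses its own decoding problem. Throughout, $n$ is large.

\textbf{Anchors and codes.} Let $I=\{k:d_k\ge n^{1/m}\}$. The two largest dimensions are at least $n^{1/(m-1)}$, so $|I|\ge2$. For each $k\in I$, fix a partner $k'\in I\setminus\{k\}$. Set
\[
N=\lceil\ell^4\rceil,\qquad h=\lceil n^{1/(2m)}\rceil,\qquad L_1=\Big\lfloor\frac{\log n}{8mC_0}\Big\rfloor,\qquad K_k=\Big\lfloor\frac{(L_1+1)^{s_k}}2\Big\rfloor .
\]
Then $Nh<n^{1/m}$, $K_k+N\le(L_1+1)^{s_k}$ and $\log K_k=s_k\ell+O(1)$. In each mode of $I$, call the first $Nh$ indices \emph{anchors} and divide them into $N$ groups of size $h$. Call the other indices \emph{free}.

For each $k\in I$, choose unit vectors $\bm u_{k,1},\ldots,\bm u_{k,K_k}\in\{\pm N^{-1/2}\}^N$ with
\begin{equation}\label{eq:code}
|\ip{\bm u_{k,z}}{\bm u_{k,z'}}|\le1/\ell\qquad\text{for }z\ne z'.
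\end{equation}
They exist because, by Hoeffding's inequality, a random choice fails with probability at most $K_k^2e^{-\ell^2/2}<1$.

\textbf{The prior.} For a free index $i$ of mode $k$, let $\Omega_{k,i}$ be the set of positions $(i_1,\ldots,i_m)$ such that $i_k=i$ and $i_j$ is an anchor for all $j\in I\setminus\{k\}$. These sets are pairwise disjoint. The group of $i_{k'}$ splits $\Omega_{k,i}$ into $N$ parts of a common size $h_k\ge h$. Put
\[
\delta=6\sqrt{(\log\ell)/\ell},\qquad \mu_k^2=2(1-\delta)\log K_k .
\]
Draw independent labels $z_{k,i}$, uniform on $[K_k]$. On part $g$ of $\Omega_{k,i}$, let $\Theta$ equal $\mu_kh_k^{-1/2}\bm u_{k,z_{k,i}}(g)$. Let $\Theta$ vanish outside these sets.

Each entry depends only on the labels or anchor groups of its indices. So $\Theta$ is a block tensor with at most $K_k+N$ blocks on mode $k\in I$, and one block on every other mode. Moreover,
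\[
\|\Theta\|_\infty\le C\sqrt\ell\,n^{-1/(4m)}\le n^{-1/(8m)}\le e^{-C_0L_1}.
\]
Proposition~\ref{prop:sandwich}(ii) shows that $\Theta\in\model$ for all values of the labels.

The norm $\varrho=\Fn\Theta$ is not random. Each mode has at most $n^{1/m}$ indices that are not free, and $Sn^{1/m}\le p/\ell$ by \eqref{eq:pn}. Hence
\begin{equation}\label{eq:rho}
\varrho^2=\sum_{k\in I}(d_k-Nh)\mu_k^2\ge2p\ell-Cp\sqrt{\ell\log\ell}.
\end{equation}

\textbf{The Bayes risk.} The restriction of $\Theta$ to $\Omega_{k,i}$ is $\mu_k$ times one of $K_k$ unit vectors, whose inner products are those in \eqref{eq:code}. The posterior of $z_{k,i}$ depends only on the data in $\Omega_{k,i}$. Let $\Theta'$, with labels $z'_{k,i}$, be a posterior draw, independent of $\Theta$ given $\tY$. Lemma~\ref{lem:decode} and $\log K_k\ge\ell/2$ give
\[
\Pb(z'_{k,i}=z_{k,i})\le2K_k^{-\delta^2/16}\le2/\ell .
\]
Summing over the sets $\Omega_{k,i}$ and using \eqref{eq:code}, we obtain
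\begin{equation}\label{eq:overlap}
\E|\ip{\Theta}{\Theta'}|\le3\varrho^2/\ell .
\end{equation}
The Bayes risk is therefore
\[
\varrho^2-\E\Fn{\E(\Theta\mid\tY)}^2=\varrho^2-\E\ip{\Theta}{\Theta'}\ge(1-3/\ell)\varrho^2 .
\]
With \eqref{eq:rho}, this proves the lower bound in \eqref{eq:main}.

\textbf{The bound in probability.} For any estimator, put $\tU=\hat\Theta/\Fn{\hat\Theta}$, with $\tU=0$ if $\hat\Theta=0$. Then $\Fn{\hat\Theta-\Theta}^2\ge\varrho^2-\ip{\tU}{\Theta}^2$. The Cauchy--Schwarz inequality, the bound $|\ip{\Theta}{\Theta'}|\le\varrho^2$ and \eqref{eq:overlap} yield
\[
\E\ip{\tU}{\Theta}^2\le\E\Fn{\E(\Theta\otimes\Theta\mid\tY)}\le\big(\E\ip{\Theta}{\Theta'}^2\big)^{1/2}\le\varrho^2\sqrt{3/\ell}.
\]
Markov's inequality and \eqref{eq:rho} give \eqref{eq:prob}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:complower}}

\begin{proof}
Let $\mu=1$ for Gaussian weights and $\mu=\{8(m+1)\log d\}^{-1/2}$ for binary weights. Set
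\[
L_2=\Big\lfloor\frac{\log d}{16C_0}\Big\rfloor,\qquad r=\Big\lfloor\frac{(L_2+1)^{\smin}-1}4\Big\rfloor\asymp\log^{\smin}d,\qquad\kappa_d=\frac{\mathrm{Risk}(\hat\Theta)}{r\mu^2d^{m/2}} .
\]
Both claims say that $\liminf\kappa_d>0$. Suppose instead that $\kappa_d\to0$ along a subsequence. On it, take $\tau=\lceil\max\{d^{1/4},\kappa_d^{1/(2m)}\sqrt d\}\rceil$, and elsewhere take $\tau=\lceil d^{1/4}\rceil$. Then $\tau=o(\sqrt d)$ and, along the subsequence,
\begin{equation}\label{eq:small}
\mathrm{Risk}(\hat\Theta)=o(r\mu^2\tau^m).
\end{equation}
We construct a polynomial-time test whose error tends to zero along this subsequence.

\textbf{Step 1: a rank-one Gaussian instance.} Let $b$ be the power of two in $(d^{1/8}/2,d^{1/8}]$, and let $N=b\lfloor d/(mb)\rfloor\le d/2$. Fix disjoint vertex sets $V_1,\ldots,V_m$ of size $N$. Keep the weights of the subsets having one vertex in each $V_k$. Let $\bm\xi_k\in\{0,1\}^N$ indicate the clique vertices in $V_k$, with $\bm\xi_k=0$ under $H_0$. For Gaussian weights we obtain
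\begin{equation}\label{eq:Z}
\tZ=\mu\,\bm\xi_1\otimes\cdots\otimes\bm\xi_m+\text{standard Gaussian noise}.
\end{equation}
For binary weights, apply Lemma~\ref{lem:kernel} independently to each entry. Given the clique, the result is within total variation distance $O(1/d)$ of \eqref{eq:Z}. We may thus assume \eqref{eq:Z} in both cases.

\textbf{Step 2: spreading the signal.} Let $\bm H$ be the $N\times N$ orthogonal block diagonal matrix whose blocks are $b^{-1/2}$ times the Sylvester--Hadamard matrix of order $b$. Multiply $\tZ$ by $\bm H$ along every mode to get $\tilde\tZ$. With a fresh standard Gaussian $\tW$, form
\[
\tZ_\pm=(\tilde\tZ\pm\tW)/\sqrt2=\lambda\,\bm v_1\otimes\cdots\otimes\bm v_m+\tE_\pm,
\]
where $\bm v_k=\sqrt b\,\bm H\bm\xi_k$ and $\lambda=\mu b^{-m/2}/\sqrt2$. The tensors $\tE_+$ and $\tE_-$ are standard Gaussian, and are independent of each other and of the clique.

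Under $H_1$, let $G$ be the event that every $V_k$ has at least $\tau/(2m)$ clique vertices and no Hadamard block has more than two. The first condition holds with probability tending to one, by Chebyshev's inequality for the hypergeometric law. The second fails with probability at most $(d/b)b^3(\tau/d)^3\le d^{-1/4}$. Hence $\Pb(G)\to1$.

On $G$, each $\bm v_k$ has entries in $\{0,\pm1,\pm2\}$, of which at most $b\tau$ are nonzero. Also
\begin{equation}\label{eq:Lambda}
\Lambda^2:=\Fn{\lambda\,\bm v_1\otimes\cdots\otimes\bm v_m}^2=\frac{\mu^2}2\prod_{k=1}^m\|\bm\xi_k\|_2^2\ge c\mu^2\tau^m .
\end{equation}
Let $\nu$ be the law of $(\bm v_1,\ldots,\bm v_m)$ given $G$. We can sample from $\nu$ by drawing cliques until $G$ holds. Stopping after $d$ attempts changes the law by an exponentially small amount in total variation, so we analyze exact samples.

\textbf{Step 3: hiding the instance.} Let $\bm v_k^{(1)}\in\R^d$ be $\bm v_k$ padded with zeros. In each mode, reserve $r-1$ disjoint sets of $b\tau$ coordinates in $\{N+1,\ldots,d\}$, indexed by $j=2,\ldots,r$. There is room because $rb\tau=o(d)$. For each such $j$, draw an independent sample from $\nu$. Write the nonzero entries of its $k$-th vector into the $j$-th reserved set of mode $k$, obtaining $\bm v^{(j)}_k\in\R^d$. Put
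\[
\tT_j=\lambda\,\bm v_1^{(j)}\otimes\cdots\otimes\bm v_m^{(j)},\qquad\Theta=\sum_{j=1}^r\tT_j .
\]
Extend $\tZ_+$ from $[N]^m$ to $[d]^m$ with fresh $N(0,1)$ entries, and add $\tT_2+\cdots+\tT_r$. This produces $\Theta$ plus standard Gaussian noise, without knowledge of $\tT_1$.

Permute each mode independently and uniformly, run the estimator, and undo the permutations. Let $\tA$ be the restriction of the result to $[N]^m$. The test rejects $H_0$ when
\[
\ip{\tA}{\tZ_-}>\Fn{\tA}\log d .
\]

\textbf{Step 4: the errors.} Under $H_0$, the tensor $\tZ_-$ is standard Gaussian and independent of $\tA$. The Type I error is at most $\Pb(N(0,1)>\log d)\to0$.

Under $H_1$, condition on $G$. In each mode the vectors $\bm v_k^{(j)}$ have disjoint supports. Label an index by the vector whose support contains it and by the value there, with one extra label for unused indices. This exhibits $\Theta$ as a block tensor with at most $4r+1\le(L_2+1)^{\smin}$ blocks per mode. Its entries are bounded by $2^m\lambda\le d^{-1/16}\le e^{-C_0L_2}$ for large $d$. By Proposition~\ref{prop:sandwich}(ii), the permuted signal belongs to $\model$.

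The $r$ permuted summands are exchangeable. To see this, record for each $j$ how often each of the values $\pm1,\pm2$ occurs in each of $\bm v_1^{(j)},\ldots,\bm v_m^{(j)}$. These $r$ records are i.i.d. Given them, the permuted vectors of each mode are uniform among the families with these counts and disjoint supports, independently across modes. This description is symmetric in $j$.

The estimator sees only the sum of these summands plus independent noise. Its squared errors $e_1,\ldots,e_r$ on their supports therefore have equal expectations. The supports are disjoint, so
\[
\E(e_1\mid G)\le\mathrm{Risk}(\hat\Theta)/r .
\]
By \eqref{eq:small}, \eqref{eq:Lambda} and Markov's inequality, with probability tending to one, $e_1\le\Lambda^2/4$ and the total squared error is at most $r\Lambda^2$. On $[N]^m$ the signal $\Theta$ equals $\tT_1$, which we identify with its restriction. Thus
\[
\ip{\tA}{\tT_1}\ge\Lambda^2/2,\qquad\Fn\tA\le(1+\sqrt r)\Lambda .
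\]
Given such $\tA$ and $\tT_1$, the statistic $\ip{\tA}{\tZ_-}/\Fn\tA$ is Gaussian with variance one and mean at least $\Lambda/(2+2\sqrt r)$. Since $\tau\ge d^{1/4}$, this mean grows faster than $\log d$. The Type II error tends to zero, contradicting the relevant conjecture.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:compupper}}

\begin{proof}
The tensors $\tY_1,\ldots,\tY_m$ are jointly Gaussian and uncorrelated, hence independent. Each has mean $\Theta$ and entrywise variance $m$. Proposition~\ref{prop:sandwich}(i) gives a tensor with mode ranks at most $r_k$ within Frobenius distance $d^{m/2}e^{-c_0L}\le1$ of $\Theta$.

Let $\Pi_k$ denote multiplication by $\bm U_k\bm U_k^T$ along mode $k$. These are commuting orthogonal projections, independent of $\tY_m$. Therefore
\begin{equation}\label{eq:tele}
\E\Fn{\hat\Theta^{\rm SSE}-\Theta}^2=md\prod_{k<m}r_k+\sum_{k=1}^{m-1}\E\Fn{(\mathrm{Id}-\Pi_k)\Pi_{k-1}\cdots\Pi_1\Theta}^2 .
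\end{equation}
Condition on $\tY_1,\ldots,\tY_{k-1}$. The matrix used to compute $\bm U_k$ has $d$ rows and $b_k=d^{m-k}\prod_{j<k}r_j$ columns. Its noise entries are i.i.d.\ $N(0,m)$, and its mean is within Frobenius distance one of a matrix of rank at most $r_k$. After rescaling, Lemma~\ref{lem:proj} bounds the $k$-th summand in \eqref{eq:tele} by $C\{1+r_k(d+\sqrt{db_k})\}$.

For $k=1$ this is $O(r_1d^{m/2})$. If $m=2$, the only other term in \eqref{eq:tele} is $2r_1d$. If $m\ge3$, every other term is at most $d^{(m-1)/2}$ times a power of $\log d$. Since $r_1\asymp\log^{\smin}d$, the result follows.
\end{proof}

\section{Discussion}\label{sec:disc}

We have found the minimax risk of the latent variable tensor model to first order and, conditionally, the order of its polynomial-time risk. Several questions remain.

\textbf{The second-order term.} The two sides of \eqref{eq:main} differ by $O(p\sqrt{\ell\log\ell})$. Because $\ell$ grows so slowly, the leading term should not be read as a numerical approximation at practical dimensions.

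\textbf{The hardness assumption.} Under Conjecture~\ref{conj:hpc} alone, our computational bounds differ by one factor of $\log d$. It is lost in converting binary weights to Gaussian ones, and we do not know how to avoid this loss. Our computational results are also limited to equal tensor dimensions.

\textbf{Other noise models.} The constant $2$ and Theorem~\ref{thm:compupper} use Gaussian noise of known variance. Theorem~\ref{thm:pls} covers binary data but does not exploit small variances. It therefore does not determine the rate for sparse analytic graphons.

\appendix
\section{Technical lemmas}

These lemmas rest on classical ideas, credited in the introduction or below. We prove them in the forms that we need.

\begin{lem}[Local packing of a polynomial image]\label{lem:pack}
Let $\Phi\colon\R^J\to\R^N$ be a polynomial map of degree at most $D$, where $D\ge1$, and let $0<\varepsilon\le R$. Suppose that $K$ points of its image lie in a Euclidean ball of radius $R$ and have pairwise distances at least $\varepsilon$. With $\Gamma=160DR/\varepsilon$,
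\[
\log K\le J\{\log\Gamma+\log(2\log\Gamma)\}\le2J\log\Gamma .
\]
\end{lem}

\begin{proof}
We use \citet[Theorem 3]{warren}: if $T\ge J$, then $T$ real polynomials of degree at most $D$ in $J$ variables realize at most $(4eDT/J)^J$ sign patterns in $\{\pm1\}^T$.

Put $u=J^{-1}\log K$. We may assume $u\ge1$. Let $\bm x_0$ be the center and $\bm x_1,\ldots,\bm x_K$ the points, and set $\bm y_i=(\bm x_i-\bm x_0,R)\in\R^{N+1}$. The line through $\bm y_i$ and $\bm y_j$ has distance at least $R$ from the origin. The parallelogram spanned by these vectors thus has area at least $\varepsilon R$. Their norms are at most $\sqrt2R$, so their angle is at least $\varepsilon/(2R)$. A standard Gaussian vector $\bm g$ therefore gives $\ip{\bm g}{\bm y_i}$ and $\ip{\bm g}{\bm y_j}$ opposite signs with probability at least $\varepsilon/(2\pi R)$.

Take $T=\lceil4\pi(R/\varepsilon)\log K\rceil$ independent such vectors. Some pair is separated by none of them with probability at most $\binom K2K^{-2}<1$. Hence, for some $\bm g_1,\ldots,\bm g_T$, the polynomials $\ip{\bm g_t}{(\Phi(\cdot)-\bm x_0,R)}$ realize at least $K$ patterns in $\{\pm1\}^T$.

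Since $J\le T\le14(R/\varepsilon)uJ$ and $56e<160$, Warren's theorem gives $u\le\log\Gamma+\log u$. As $\log u\le u/2$, we get $u\le2\log\Gamma$. Substituting this back proves the first inequality. The second follows from $2\log\Gamma\le\Gamma$.
\end{proof}

\begin{lem}[Progressive mixture]\label{lem:mix}
If $\tY$ has mean $\Theta$ and i.i.d.\ $N(0,\sigma^2)$ noise, then \eqref{eq:mix} satisfies
\[
\E\Fn{\mathrm{Mix}(\tY)-\Theta}^2\le\min_{j\in[K]}\Fn{\tX_j-\Theta}^2+2\sigma^2\log K .
\]
\end{lem}

\begin{proof}
By scaling, take $\sigma=1$. Put $\Delta_j=\tX_j-\Theta$. The argument $t\tY+\sqrt{t(1-t)}\,\tG$ has the law of $t\Theta+\sqrt t\,\tW$, with $\tW$ standard Gaussian. At this argument, $w_j$ is proportional to $e^{H_j(t)}$, where
\[
H_j(t)=\sqrt t\,\ip{\Delta_j}{\tW}-t\Fn{\Delta_j}^2/2 .
\]
Let $\bar\Delta_t=\sum_jw_j\Delta_j$ and $F(t)=-\E\log\big(K^{-1}\sum_je^{H_j(t)}\big)$. The gradient of $w_j$ in $\tW$ is $\sqrt t\,w_j(\Delta_j-\bar\Delta_t)$. Gaussian integration by parts gives
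\[
\E\sum_jw_j\ip{\Delta_j}{\tW}=\sqrt t\ \E\Big(\sum_jw_j\Fn{\Delta_j}^2-\Fn{\bar\Delta_t}^2\Big).
\]
Hence $F'(t)=-\E\sum_jw_jH_j'(t)=\frac12\E\Fn{\bar\Delta_t}^2$ for $t>0$. Also $F$ is continuous and $F(0)=0$. By Jensen's inequality, the risk is at most $\int_0^1\E\Fn{\bar\Delta_t}^2dt=2F(1)$. Keeping only term $j$ inside the logarithm gives $F(1)\le\log K+\Fn{\Delta_j}^2/2$.
\end{proof}

The next lemma is the standard strong converse for Gaussian decoding.

\begin{lem}[Decoding below the threshold]\label{lem:decode}
Let $\bm v_1,\ldots,\bm v_K$ be unit vectors, $K\ge2$, and let $z$ be uniform on $[K]$. Observe $\bm y\sim N(\mu\bm v_z,\bm I)$, where $\mu^2=2(1-\delta)\log K$ and $0<\delta<1$. Every possibly randomized guess $z'$ based on $\bm y$ satisfies $\Pb(z'=z)\le2K^{-\delta^2/16}$.
\end{lem}

\begin{proof}
Let $\phi_j(\bm y)$ be the probability of guessing $j$, and let $\E_0$ refer to $N(0,\bm I)$. Given $z=j$, the log likelihood ratio against $N(0,\bm I)$ has law $N(\mu^2/2,\mu^2)$. It exceeds $(1-\delta/2)\log K$ with probability at most $\exp\{-\delta^2\log^2K/(8\mu^2)\}\le K^{-\delta^2/16}$. Changing measure on the complementary event gives
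\[
\Pb(z'=j\mid z=j)\le K^{-\delta^2/16}+K^{1-\delta/2}\E_0\phi_j .
\]
Average over $j$, and use $\sum_j\phi_j=1$ and $\delta/2\ge\delta^2/16$.
\end{proof}

\begin{lem}[Rejection kernel, after \citealp{mw,bbh}]\label{lem:kernel}
Let $\mu=\{8(m+1)\log d\}^{-1/2}$. There is a randomized polynomial-time map that sends the bit $1$ to $N(\mu,1)$ and a fair bit to $N(0,1)$, each up to total variation distance $O(d^{-m-1})$.
\end{lem}

\begin{proof}
Let $\varphi_\mu$ be the $N(\mu,1)$ density, and put $g=\min(\varphi_\mu,2\varphi_0)$ and $\eta=1-\int g$. We have $g(x)=\varphi_\mu(x)$ for $x\le1/(2\mu)$. Hence $\eta\le\exp\{-(1/(2\mu)-\mu)^2/2\}\le2d^{-m-1}$.

Draw $x\sim N(0,1)$ repeatedly. Accept with probability $g(x)/(2\varphi_0(x))$ if the bit is $1$, and with the complementary probability if it is $0$. The accepted value has density $g/(1-\eta)$ or $(2\varphi_0-g)/(1+\eta)$, respectively. The first density is within total variation distance $\eta$ of $\varphi_\mu$, since both dominate $g$. The average of the two dominates $\varphi_0/(1+\eta)$, so it is within $\eta$ of $\varphi_0$. Each attempt succeeds with probability at least $1/3$. Stopping after $d$ attempts adds at most $(2/3)^d$ to the distance.
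\end{proof}

\begin{lem}[Projection error without a spectral gap]\label{lem:proj}
Let $\bm A\in\R^{a\times b}$ be fixed, let $\bm G$ be standard Gaussian, and let $r\le\min(a,b)$. Let $\hat{\bm P}$ project onto the $r$ leading left singular vectors of $\bm A+\bm G$. If $\beta$ is the Frobenius distance from $\bm A$ to the matrices of rank at most $r$, then
\[
\E\Fn{(\bm I-\hat{\bm P})\bm A}^2\le C\{\beta^2+r(a+\sqrt{ab})\}.
\]
\end{lem}

\begin{proof}
Let $\bm P$ be the corresponding rank-$r$ projection for $\bm A$, and put $\bm B=(\bm I-\bm P)\bm A$, so that $\Fn{\bm B}=\beta$. Let $\bm Q$ project onto the row space of $\bm P\bm A$. Write $x=\Fn{(\bm I-\hat{\bm P})\bm A}$. Expanding $\Fn{\hat{\bm P}(\bm A+\bm G)}^2\ge\Fn{\bm P(\bm A+\bm G)}^2$ and using $\tr(\hat{\bm P}-\bm P)=0$ gives
\[
x^2-\beta^2\le2\ip{(\hat{\bm P}-\bm P)\bm A}{\bm G}+\tr\{(\hat{\bm P}-\bm P)(\bm G\bm G^T-b\bm I)\}.
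\]
Now $(\hat{\bm P}-\bm P)\bm A=-(\bm I-\hat{\bm P})\bm P\bm A\bm Q+\hat{\bm P}\bm B$, and $\Fn{(\bm I-\hat{\bm P})\bm P\bm A}\le x+\beta$. Therefore
\[
x^2\le\beta^2+2(x+\beta)\Fn{\bm G\bm Q}+2\sqrt r\,\Fn{\bm G\bm B^T}+2r\|\bm G\bm G^T-b\bm I\|_{\rm sp}.
\]
The second term on the right is at most $x^2/2+\beta^2+3\Fn{\bm G\bm Q}^2$. We have $\E\Fn{\bm G\bm Q}^2\le ar$ and $\E\Fn{\bm G\bm B^T}^2=a\beta^2$. Finally, $\E\|\bm G\bm G^T-b\bm I\|_{\rm sp}\le C(a+\sqrt{ab})$ by \citet[Theorem 4.7.1]{ver}. Taking expectations and using $2\beta\sqrt{ar}\le\beta^2+ar$ completes the proof.
\end{proof}

\end{document}
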